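# Efficient Evaluation of Treatment Effects using Group Testing with Retesting, for Pools of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Maung and Zheng (2026) showed that the average treatment effect can be estimated from confounded group testing data when positive pools are retested. Their estimator is asymptotically normal for bounded pool sizes and prevalence bounded away from zero, given known or root-$n$ consistent propensity scores. We derive the semiparametric efficiency bound for this design with an imperfect assay, and construct a doubly robust estimator that attains it. With $n$ subjects, the estimator is asymptotically normal at rate $\sqrt n$ for every sequence of pool sizes for which the number of pools diverges. The prevalence may be as low as $n^{-1/2+\gamma}$ for any $\gamma>0$. The nuisance estimators need only satisfy the product-rate condition used for unpooled data. We also give a consistent variance estimator, a matching local minimax lower bound, and a closed form of the bound for large pools. The optimal variance per subject is bounded over all pool sizes. In contrast, the variance of the earlier estimator grows exponentially with the pool size unless the propensity score is identically one half.

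**Keywords:** Pooled screening · Observational studies · Double robustness · Semiparametric efficiency

## 1 Introduction

In the screening procedure of Dorfman (1943), specimens are tested in pools, and the members of each positive pool are then tested individually. When a screening program also records treatments and baseline covariates, its data can be used to evaluate an intervention such as vaccination.

Most statistical work on such data concerns prevalence estimation (Tu et al., 1995) or regression, which may be parametric (Vansteelandt et al., 2000), semiparametric (Wang et al., 2014) or nonparametric (Delaigle and Meister, 2011). Delaigle and Hall (2012) let the pool size and the prevalence vary with the sample size, as we do. In their design, which has no retesting, overly large pools cause an exponential loss of accuracy.

The closest work is Maung and Zheng (2026), who weight the log-likelihood of each pool by the product of its members' inverse propensity scores. Their Theorem 1 proves consistency and asymptotic normality with known weights. Their Theorem 3 extends normality to asymptotically linear propensity estimators, with an unspecified variance. Both results require bounded pool sizes and infection probabilities bounded away from zero. They do not study efficiency, and they leave a doubly robust extension open.

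For unpooled outcomes these questions are settled by augmented inverse probability weighting (Robins et al., 1994), the bound of Hahn (1998), and cross-fitting (Chernozhukov et al., 2018). Pooling adds two difficulties. The members of a pool share a test, so the efficient influence function solves an integral equation. The likelihood also contains products of the members' risks, so errors in an estimated risk function interact across the whole pool.

This paper resolves both difficulties. We construct individual pseudo-outcomes and calibrate them to a stratified likelihood, which is correctly specified for every choice of strata. The resulting estimator is doubly robust and efficient, and it does not require solving the integral equation. Its theory covers unbounded pools and rare infections. To our knowledge the efficiency bound is new even for a fixed pool size.

Section 2.1 describes the data, and Section 2.2 defines the target and the information bound. Section 2.3 presents the estimator and the theorems. Section 3 evaluates the bound in examples, and Section 4 discusses limitations. The proofs are in the appendices.

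## 2 Methodology

### 2.1 Group Testing Data

We use the model of Maung and Zheng (2026). A subject has a Euclidean covariate vector $X$, a treatment $A\in\{0,1\}$ and a latent infection status $Y\in\{0,1\}$. Write $V=(A,X)$. There are $n=MN$ independent and identically distributed subjects, in $M$ pools of size $N$.

Within a pool, let $Y^*=\max_jY_j$. Let $T$ be the pool test result, and let $R_j$ be the result that an individual test of subject $j$ would give. Given all statuses, treatments and covariates, these tests are independent. They are positive with respective probabilities
$$1-S_p+JY^*\quad\text{and}\quad 1-S_p+JY_j,\qquad J=S_e+S_p-1>0 .$$
The sensitivity $S_e$ and specificity $S_p$ are known constants in $(0,1)$.

Set $Z=0$ if $T=0$, and $Z=\mathbf R=(R_1,\dots,R_N)$ if $T=1$. The observed data of a pool are $D=(Z,\mathbf V)$, where $\mathbf V=(V_1,\dots,V_N)$.

All limits are taken as $M\to\infty$. Both $N$ and the law $P$ of a subject may depend on $M$.

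### 2.2 Treatment Evaluation Framework and Information Bound

Define
$$\mu(v)=P(Y=1\mid V=v),\qquad \pi_a(x)=P(A=a\mid X=x),\qquad \alpha_a(V)=\frac{1\{A=a\}}{\pi_a(X)} .$$
Under consistency, conditional exchangeability and positivity, the potential outcome means are $p_a=E[Y^{(a)}]=E[\mu(a,X)]$. The targets are $\mathbf p=(p_0,p_1)^{\mathrm T}$ and the average treatment effect $\tau=p_1-p_0$. We also write
$$\rho=E[Y],\qquad q=1-\rho,\qquad \omega=P(T=1)=S_e-Jq^N,\qquad m=1-S_p+J\mu .$$
For functions of $V$, the inner product and norm of $L_2(P_V)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We abbreviate $h_j=h(V_j)$.

Let $L(z;t_1,\dots,t_N)$ be the probability that $Z=z$ when the members have risks $t_1,\dots,t_N$. Let $s_j$ be the derivative of $\log L(Z;\cdot)$ in $t_j$ at $(\mu_1,\dots,\mu_N)$. Appendix A gives both explicitly. The score and information operators (van der Vaart, 1998, Chapter 25) are
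$$Sh=\sum_{j=1}^Nh_js_j,\qquad (\mathcal Ih)(v)=E[s_1\,Sh\mid V_1=v].$$
By symmetry, $E[Sg\,Sh]=N\langle g,\mathcal Ih\rangle$. Lemma 2 shows that $\mathcal I$ is invertible. Define $\boldsymbol\varphi=(\varphi_0,\varphi_1)^{\mathrm T}$ by
$$\varphi_a(D)=\sum_{j=1}^N\{\mu(a,X_j)-p_a\}+S\mathcal I^{-1}\alpha_a .$$
Its covariance matrix is $N\boldsymbol\Omega$, where
$$\Omega_{aa'}=\operatorname{Cov}\{\mu(a,X),\mu(a',X)\}+\langle\alpha_a,\mathcal I^{-1}\alpha_{a'}\rangle .$$
For a fixed $u=(u_0,u_1)^{\mathrm T}$, put $\alpha_u=\sum_au_a\alpha_a$, $\mu_u(X)=\sum_au_a\mu(a,X)$ and $\sigma_u^2=u^{\mathrm T}\boldsymbol\Omega u$. We write $\sigma_\tau^2$ when $u=(-1,1)^{\mathrm T}$.

### 2.3 Calibrated Pseudo-Outcomes for Estimating Treatment Effects

Our starting point is a two-stage version of the misclassification correction of Rogan and Gladen (1978):
$$Y_j^\dagger=\frac{T(R_j-1+S_p)}{S_eJ}.$$
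This quantity is always observed. Since $Y_j=1$ forces $Y^*=1$,
$$E[Y_j^\dagger\mid Y_1,\dots,Y_N,\mathbf V]=\frac{(1-S_p+JY^*)\,Y_j}{S_e}=Y_j .\tag{1}$$
Hence $\mu$ can be estimated by regressing $Y^\dagger$ on $V$. However, the factor $T$ is shared within a pool, so averages of $Y^\dagger$ can have errors of order $M^{-1/2}$. Step 2 below restores the rate $n^{-1/2}$, and Step 3 attains the optimal variance.

Divide the pools into a fixed number of folds, at least three, whose sizes differ by at most one. Each fold serves in turn as the *evaluation fold*, and $\mathbb E_n$ denotes the average over its subjects. One other fold is the *counting fold*. The remaining folds are used to fit $\widehat\mu$ and $\widehat\pi_1=1-\widehat\pi_0$ by any method. Put $\widehat\alpha_a=1\{A=a\}/\widehat\pi_a(X)$.

**Step 1 (stratification).** Let $G=\lceil\log n\rceil$. Form cells according to the value of
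$$\big(A,\ \lfloor G\widehat\pi_1(X)\rfloor,\ \lfloor G\widehat\mu(V)\rfloor\big).$$
Merge each cell whose relative frequency in the counting fold is below $G^{-3}$ into the most frequent cell. Let $k(V)\in\{1,\dots,K\}$ label the resulting strata. We identify a vector $t\in\mathbb R^K$ with the step function $t(V)=t_{k(V)}$.

**Step 2 (normalization).** Let $\widetilde\rho$ be $\mathbb E_nY^\dagger$ truncated to $[0,1]$, and set
$$Y^\circ=Y^\dagger\,\frac{S_e-J(1-\widetilde\rho)^N}{\mathbb E_nT}.$$
Let $\widetilde t\in\mathbb R^K$ be the vector of stratum means of $Y^\circ$ in the evaluation fold.

**Step 3 (calibration).** Let $\ell(t)$ be the sum of $\log L(Z;t(V_1),\dots,t(V_N))$ over the evaluation pools, divided by the number of evaluation subjects. It is defined wherever these values of the polynomial $L$ are positive. Let $\widehat t$ be the stationary point of $\ell$ nearest to $\widetilde t$, and set
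$$\widehat Y=Y^\circ+\widehat t(V)-\widetilde t(V).$$

**Step 4 (augmentation).** Compute
$$\widehat p_a=\mathbb E_n\big[\widehat\mu(a,X)+\widehat\alpha_a(V)\{\widehat Y-\widehat\mu(V)\}\big],$$
$$\widehat\Omega_{aa'}=\widehat{\operatorname{Cov}}\{\widehat\mu(a,X),\widehat\mu(a',X)\}+\mathbf b_a^{\mathrm T}\{-\nabla^2\ell(\widehat t)\}^{-1}\mathbf b_{a'},$$
where $\mathbf b_a$ has entries $\mathbb E_n[\widehat\alpha_a1\{k(V)=k\}]$ and $\widehat{\operatorname{Cov}}$ is the sample covariance in the evaluation fold.

The final $\widehat{\mathbf p}$ and $\widehat{\boldsymbol\Omega}$ are the averages over folds, weighted by fold size. They determine $\widehat\tau$ and $\widehat\sigma_\tau^2$. Any undefined quantity is set to zero; this occurs with probability tending to zero.

Conditions (A1)–(A4) are listed in Appendix C. Besides the assay model, they require positivity, individual risks at most a constant multiple of $\rho$, and $\rho$ at least of order $n^{-1/2+\gamma}$. They place no restriction on $N$. Let $\Delta_\mu$ and $\Delta_\pi$ be the largest values of $\|\widehat\mu-\mu\|$ and $\|\widehat\pi_1-\pi_1\|$ over the folds.

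**Theorem 1.** *Under (A1)–(A4), the following hold for every sequence of pool sizes.*

*(i) $\widehat{\mathbf p}-\mathbf p=O_p(n^{-1/2}+\Delta_\mu\Delta_\pi)$. In particular, $\widehat{\mathbf p}$ is consistent if either nuisance estimator is.*

*(ii) If $\Delta_\mu+\Delta_\pi=o_p(1)$ and $\Delta_\mu\Delta_\pi=o_p(n^{-1/2})$, then*
$$\sqrt n(\widehat{\mathbf p}-\mathbf p)=\frac1{\sqrt n}\sum_{i=1}^M\boldsymbol\varphi(D_i)+o_p(1),\qquad \widehat{\boldsymbol\Omega}-\boldsymbol\Omega\to_p0 .$$
*Moreover, $\sqrt n(\widehat{\mathbf p}-\mathbf p)\to_d\mathcal N(0,\boldsymbol\Omega_\infty)$ whenever $\boldsymbol\Omega\to\boldsymbol\Omega_\infty$. Whether or not $\boldsymbol\Omega$ converges,*
$$\sqrt n(\widehat\tau-\tau)/\widehat\sigma_\tau\to_d\mathcal N(0,1).$$

*(iii) $c\le\sigma_\tau^2\le C$ for positive constants that depend only on $S_e$, $S_p$ and the constant $\nu$ in (A2)–(A3).*

When the propensity score is estimated as accurately as Maung and Zheng (2026) assume, no model or smoothness condition on $\mu$ is needed.

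**Corollary 1.** *Fix $N$ and $P$, assume (A1)–(A4), and suppose $\Delta_\pi=O_p(n^{-1/2})$. Let $\widehat\mu$ be a universally $L_2$-consistent regression of $Y^\dagger$ on $V$, fitted to one subject per training pool and truncated to $[0,1]$. Then the conclusions of Theorem 1(ii) hold.*

Such regression estimators exist by Stone (1977). The corollary follows because (1) gives $\Delta_\mu=o_p(1)$.

We next show that $\boldsymbol\Omega$ cannot be improved, even if the propensity score is known. Let $\mathcal P_b$ be the set of laws $P'$ with the same propensity score as $P$ such that
$$\|dP'_X/dP_X-1\|_\infty\le b/\sqrt n,\qquad \|\mu'-\mu\|_\infty\le b/\sqrt n .$$

**Theorem 2.** *Assume (A1)–(A3), and fix $u\in\mathbb R^2$.*

*(i) For fixed $N$ and $P$ with $0<\mu<1$ almost surely, $\boldsymbol\varphi/N$ is the efficient influence function of $\mathbf p$ for one pool.*

*(ii) Suppose $\sqrt n\min\{\mu(V),1-\mu(V)\}\to\infty$ in probability. Then, for every sequence of pool sizes,*
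$$\liminf_{b\to\infty}\ \liminf_{M\to\infty}\Big\{\inf_{\widehat\psi}\sup_{P'\in\mathcal P_b}E_{P'}\big[n\{\widehat\psi-u^{\mathrm T}\mathbf p(P')\}^2\wedge b^3\big]-\sigma_u^2\Big\}\ge0,$$
*where the infimum is over all estimators. The estimator $u^{\mathrm T}\widehat{\mathbf p}$ attains this bound if the hypotheses of Theorem 1(ii) hold along all sequences from each $\mathcal P_b$.*

*(iii) Define*
$$\chi=\frac{J^2q^{2N}}{\omega(1-\omega)},\qquad d(V)=\frac{S_e^2J^2}{\omega\,m(V)\{1-m(V)\}}+\chi .$$
*If $N\to\infty$, then*
$$\sigma_u^2=\operatorname{Var}\{\mu_u(X)\}+E\Big[\frac{\alpha_u^2}{d}\Big]-\frac{N\chi\,(E[\alpha_u/d])^2}{1+N\chi E[1/d]}+o(1).\tag{2}$$

Finally, we quantify the gain over product weights. Let
$$\kappa=E\Big[\frac1{4\pi_0(X)\pi_1(X)}\Big].$$
Then $\kappa>1$ unless $\pi_1(X)=1/2$ almost surely.

**Theorem 3.** *Fix $P$ satisfying (A1)–(A2), with $0<p_0,p_1<1$. For each $N$, let $v_N$ be the asymptotic variance of $\sqrt n(\widetilde\tau-\tau)$, where $\widetilde\tau$ is the treatment effect estimator from Theorem 1 of Maung and Zheng (2026). There is $c>0$ such that, for all large $N$,*
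$$v_N/\sigma_\tau^2\ge c\,\kappa^N .$$
*The bound still holds if any function of $\mathbf V$ is added to the influence function of $\widetilde\tau$.*

The last assertion covers the estimated weights of their Theorem 3, since estimating the weights contributes a term of that form.

## 3 Numerical Illustration

The numbers in this section are evaluations of the formulas above; no simulations are reported. As a benchmark, suppose every subject is tested once individually. The bound of Hahn (1998), applied to the outcome $(R-1+S_p)/J$, is
$$\sigma_{\rm ind}^2=\operatorname{Var}\{\mu(1,X)-\mu(0,X)\}+J^{-2}E[(\alpha_1-\alpha_0)^2m(1-m)] .$$

First fix $P$ and let $N\to\infty$. Then $N\chi\to0$ and $\omega\to S_e$. By (2), $\sigma_\tau^2$ converges to the same expression with its second term divided by $S_e$. At $S_e=0.99$, very large pools therefore raise the optimal variance by at most about one percent. By comparison, if $\pi_1\equiv0.2$, the factor $\kappa^N$ in Theorem 3 is about $87$ at $N=10$ and about $7\times10^4$ at $N=25$.

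Next let $N\to\infty$ and $\rho\to0$, with $N\rho\to\lambda$. Then $d$ tends uniformly to a constant, and the subtracted term in (2) vanishes for $\tau$. With $\omega_\lambda=S_e-Je^{-\lambda}$,
$$\frac{\sigma_{\rm ind}^2}{\sigma_\tau^2}\to\frac1{\omega_\lambda}\Big\{S_e^2+\frac{S_p(1-S_p)e^{-2\lambda}}{1-\omega_\lambda}\Big\}.$$

**Table 1.** Rare-infection limits for $S_e=S_p=0.99$.

| $\lambda$ | $0$ | $0.1$ | $1$ | $\infty$ |
|---|---|---|---|---|
| Tests per subject | 0.010 | 0.103 | 0.629 | 0.990 |
| $\sigma^2_{\rm ind}/\sigma^2_\tau$ | 99.0 | 9.58 | 1.56 | 0.99 |

When the prevalence is well below the false positive rate, pooling can thus improve precision while saving tests. Tu et al. (1995) observed the corresponding phenomenon for prevalence estimation.

## 4 Discussion

When positive pools are retested, the average treatment effect can be estimated efficiently at rate $\sqrt n$ for any pool size, under the nuisance conditions used for unpooled data. The exponential growth in Theorem 3 is therefore caused by the product weights and is not inherent in the design.

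The prevalence exponent $1/2$ cannot be increased. If $\rho=o(n^{-1/2})$, the constant estimator $0$ already has error $o(n^{-1/2})$.

Our theorems assume randomly formed pools of equal size, known assay accuracy, and no dilution. They also assume $S_e,S_p<1$. If both equal one, every status is revealed and the unpooled theory applies. We do not treat the case in which exactly one of them equals one.

## Appendix A. Likelihood and Scores of a Pool

For a scalar risk $t$ and a test result $y\in\{0,1\}$, let
$$f(1;t)=1-S_p+Jt,\qquad f(0;t)=1-f(1;t),\qquad w(y;t)=\frac{(1-t)f(y;0)}{f(y;t)}.$$
Thus $w(y;t)$ is the probability of being uninfected given the individual result $y$. Also let $e(y;t)=\partial_t\log f(y;t)$. Put
$$Q=\prod_j(1-t_j),\qquad W=\prod_jw(R_j;t_j).$$
Then $P(T=1\mid\mathbf R,\mathbf V)=S_e-JW$. This yields the likelihood of Maung and Zheng (2026, Appendix A), written for general risks:
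$$L=\Big\{(S_e-JW)\prod_jf(R_j;t_j)\Big\}^{T}\,(1-S_e+JQ)^{1-T}.\tag{3}$$
For each value of $Z$, $L$ is affine in each $t_j$. For risks in $[0,1]$, the quantities $f$, $S_e-JW$ and $1-S_e+JQ$ are all at least $\min(1-S_e,1-S_p)>0$.

Now take $t_j=\mu_j$, and let a subscript $-j$ denote omission of the $j$th factor. Define
$$U=\sum_jh_je(R_j;\mu_j),\qquad B_W=\sum_jh_j\frac{f(R_j;0)}{f(R_j;\mu_j)}W_{-j},\qquad B_Q=\sum_jh_jQ_{-j}.$$
Differentiating (3) gives
$$Sh=T\,\frac{S_eU+JB_W}{S_e-JW}-(1-T)\frac{JB_Q}{1-S_e+JQ}.\tag{4}$$
Hence $|s_j|\le C$ uniformly in $N$. Also $E[s_j\mid\mathbf V]=0$. Given $V$, the variable $e(R;\mu)$ has mean zero and variance $J^2/\{m(1-m)\}$. Each of $W$ and $Q$ is a product of i.i.d. factors in $[0,1]$ with mean $q$.

## Appendix B. Likelihood of Stratified Data

Stratifying on fitted scores goes back to Rosenbaum and Rubin (1984); see van der Laan et al. (2024) for the related use of calibration in doubly robust inference. Here its purpose is to produce an exact parametric model.

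Fix a finite partition with labels $k(V)$, and write $\bar h=E[h\mid k(V)]$. Let $\mathbf k$ be the vector of labels in a pool. Let $\bar S$ and $\bar{\mathcal I}$ be the operators for the risk function $\bar\mu$. The members are independent and $L$ is affine in each argument, so
$$E[L(z;\mu_1,\dots,\mu_N)\mid\mathbf k]=L(z;\bar\mu_1,\dots,\bar\mu_N),$$
$$E[h_j\,\partial_jL(z;\mu_1,\dots,\mu_N)\mid\mathbf k]=\bar h_j\,\partial_jL(z;\bar\mu_1,\dots,\bar\mu_N).$$
The first identity shows that $\ell$ is a correctly specified log-likelihood for $Z$ given $\mathbf k$, with true parameter $\bar\mu$. Dividing the second identity by the first gives $E[Sh\mid Z,\mathbf k]=\bar S\bar h$.

The operator $\bar{\mathcal I}$ maps the finite-dimensional space of step functions into itself, and hence so does its inverse. For every step function $g$ and every $h\in L_2(P_V)$, under the true law,
$$E[(\bar Sg)^2]=N\langle g,\bar{\mathcal I}g\rangle,\qquad E[\bar Sg\,Sh]=N\langle\bar{\mathcal I}g,h\rangle .\tag{5}$$

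## Appendix C. Theoretical Results

The following conditions hold for fixed constants $\nu,\gamma>0$.

- **(A1)** *Assay:* The model of Section 2.1 holds with fixed $S_e,S_p\in(0,1)$ and $J>0$.
- **(A2)** *Positivity:* $\pi_a\ge\nu$ for $a=0,1$.
- **(A3)** *Prevalence:* $\mu\le\rho/\nu$ and $\rho\ge\nu n^{-1/2+\gamma}$.
- **(A4)** *Range of the fitted functions:* $0\le\widehat\mu\le1$ and $\widehat\pi_a\ge\nu$ for $a=0,1$.

**Remark 1.** Maung and Zheng (2026) assume positivity and $p_a\ge\nu$. These give $\rho\ge2\nu^2$, so (A3) holds after decreasing $\nu$. Note also that $\bar\mu$ satisfies (A3) with the same $\rho$.

We may assume $\gamma\le1/10$. It suffices to prove each limit statement along subsequences on which either $N$ is constant or $N\to\infty$, and we restrict attention to these. The constants $c,C$ do not depend on $M$ or $N$.

We write $\widetilde O(x)$ for a quantity that, with probability tending to one, is bounded by $x$ times a fixed power of $\log n$. The bound is simultaneous over all pools, strata and arguments involved. The proofs use the Hilbert norm
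$$\|h\|_*^2=\|h\|^2+Nq^{2N}(Eh)^2 .$$

When analyzing a single evaluation fold, we condition on the other folds and let $M$ and $n$ denote the size of that fold. There are at most $2(G+1)^2$ cells in Step 1. By Chebyshev's inequality, with probability tending to one, every frequency in the counting fold is within $G^{-3}/2$ of the corresponding probability. We work on this event.

Every stratum then has probability at least $G^{-3}/2$. Hence $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent on step functions up to a power of $\log n$. The rare cells that were merged have total probability $O(1/G)$. Within each original cell, $\widehat\mu$ and $\widehat\alpha_a$ vary by $O(1/G)$. Since conditional expectation is an $L_2$ projection,
$$\|\widehat\alpha_a-E[\widehat\alpha_a\mid k(V)]\|\le CG^{-1/2},\qquad \|\mu-\bar\mu\|\le\|\mu-\widehat\mu\|+CG^{-1/2}.\tag{6}$$

### C.1 Theorems

**Proof of Theorem 1.** Fix $u$ and one evaluation fold. Write $\alpha=\alpha_u$, $\widehat\alpha=\sum_au_a\widehat\alpha_a$ and $\widehat\mu_u=\sum_au_a\widehat\mu(a,X)$. Let $\beta=E[\widehat\alpha\mid k(V)]$. Then
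$$u^{\mathrm T}\widehat{\mathbf p}=\mathbb E_n[\widehat\mu_u+\widehat\alpha(\mu-\widehat\mu)]+\mathbb E_n[\widehat\alpha(\widehat Y-\mu)].$$

The first term is an average of bounded i.i.d. variables. We have $E[\widehat\mu_u-\mu_u]=\langle\alpha,\widehat\mu-\mu\rangle$. By (A2), (A4) and Chebyshev's inequality, the first term therefore equals
$$\mathbb E_n\mu_u+\langle\widehat\alpha-\alpha,\mu-\widehat\mu\rangle+O_p(n^{-1/2}\|\widehat\mu-\mu\|).\tag{7}$$

The stratum means of $\widehat Y$ are exactly $\widehat t$. Thus the second term equals
$$\mathbb E_n[\beta(\widehat t-\bar\mu)]+\mathbb E_n[\beta(\bar\mu-\mu)]+\mathbb E_n[(\widehat\alpha-\beta)(Y^\circ-\mu)]+\mathbb E_n[(\widehat\alpha-\beta)(\widehat t-\widetilde t)].$$
We treat these four summands in order.

1. By Lemma 5, $\|\widehat t-\bar\mu\|_\infty=\widetilde O(n^{-1/2})$. The stratum frequencies also have errors $\widetilde O(n^{-1/2})$. So the first summand is $\langle\beta,\widehat t-\bar\mu\rangle+\widetilde O(n^{-1})$.
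2. The second is a centered i.i.d. average, and is $O_p(n^{-1/2}\|\bar\mu-\mu\|)$.
3. The third is $o_p(n^{-1/2})$, by Lemma 1 and (6).
4. The function $\widehat\alpha-\beta$ is bounded and centered within each stratum, and $\|\widehat t-\widetilde t\|_\infty=\widetilde O(n^{-1/2})$ by Lemma 5. So the fourth is $\widetilde O(n^{-1})$.

Let $g=\bar{\mathcal I}^{-1}\beta$. The expansion in Lemma 5 now gives
$$\mathbb E_n[\widehat\alpha(\widehat Y-\mu)]=\frac1n\sum_i(\bar Sg)(D_i)+O_p(n^{-1/2}\|\bar\mu-\mu\|)+o_p(n^{-1/2}).\tag{8}$$

(i) By (5) and Lemma 2(iii), the leading term of (8) is centered with variance $\langle\beta,\bar{\mathcal I}^{-1}\beta\rangle/n\le C/n$. The inner product in (7) is at most $C\Delta_\mu\Delta_\pi$ in absolute value. This proves (i).

(ii) By (6), both $\|\bar\mu-\mu\|$ and $\|\beta-\alpha\|$ tend to zero in probability. By (5),
$$\frac1NE[(\bar Sg-S\mathcal I^{-1}\alpha)^2]=\langle\beta,\bar{\mathcal I}^{-1}\beta\rangle-2\langle\beta,\mathcal I^{-1}\alpha\rangle+\langle\alpha,\mathcal I^{-1}\alpha\rangle .$$
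Both inverse operators are uniformly bounded. Together with Lemma 3(ii), this shows that each of the three inner products equals $\langle\alpha,\mathcal I^{-1}\alpha\rangle+o_p(1)$. We may therefore replace $\bar Sg$ by $S\mathcal I^{-1}\alpha$ in (8). Adding (7) and averaging over the folds gives the stated expansion.

The variables $N^{-1/2}\sum_j\{\mu_u(X_j)-u^{\mathrm T}\mathbf p\}$ have bounded fourth moments. By Lemma 3(i), the variables $(u^{\mathrm T}\boldsymbol\varphi)^2/N$ are thus uniformly integrable. The Lindeberg–Feller theorem and the Cramér–Wold device give the normal limit whenever $\boldsymbol\Omega$ converges.

By Lemmas 4 and 5, $-\nabla^2\ell(\widehat t)[h,h]=\{1+o_p(1)\}\langle h,\bar{\mathcal I}h\rangle$ uniformly over step functions $h$. In particular, the inverse Hessian has norm $\widetilde O(1)$. The entries of $\mathbf b=\sum_au_a\mathbf b_a$ are $E[\beta1\{k(V)=k\}]+\widetilde O(n^{-1/2})$. Hence
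$$\mathbf b^{\mathrm T}\{-\nabla^2\ell(\widehat t)\}^{-1}\mathbf b=\langle\beta,\bar{\mathcal I}^{-1}\beta\rangle+o_p(1)=\langle\alpha,\mathcal I^{-1}\alpha\rangle+o_p(1).$$
The sample variance of $\widehat\mu_u$ is $\operatorname{Var}(\mu_u)+o_p(1)$. As $u$ is arbitrary, $\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\to_p0$. Since $\boldsymbol\Omega$ is bounded, the studentized limit follows from (iii) by passing to subsequences on which $\boldsymbol\Omega$ converges.

(iii) The upper bound follows from Lemma 2(iii). For $\alpha=\alpha_1-\alpha_0$ we have $E\alpha=0$ and $\|\alpha\|^2\ge4$. By the Cauchy–Schwarz inequality and Lemma 2(iii),
$$\langle\alpha,\mathcal I^{-1}\alpha\rangle\ge\frac{\|\alpha\|^4}{\langle\alpha,\mathcal I\alpha\rangle}\ge c.\qquad\square$$

**Proof of Theorem 2.** (i) Consider paths with density $1+\theta g$ relative to $P_V$ and risk $\mu+\theta h$. Here $g$ and $h$ are bounded, $Eg=0$, and $h$ vanishes where $\mu$ is within some positive distance of $\{0,1\}$. Such $h$ are dense in $L_2(P_V)$.

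The score of a pool is $\sum_jg_j+Sh$. Its covariance with $\varphi_a/N$ is
$$E[\{\mu(a,X)-p_a\}g]+\langle\alpha_a,h\rangle,$$
which is the derivative of $p_a$ along the path. Moreover, $\varphi_a$ lies in the closure of these scores, even when $g$ is restricted to functions of $X$. So $\varphi_a/N$ is the canonical gradient, whether or not the propensity score is known.

(ii) Let $h'$ be given by Lemma 3(i) for $\alpha=\alpha_u$. Choose sets $\Lambda$ with $P(V\in\Lambda)\to1$ on which $\sqrt n\min(\mu,1-\mu)\to\infty$ uniformly. Put
$$h=1_\Lambda\Big\{h'+\frac{E[h'1_{\Lambda^c}]}{P(V\in\Lambda)}\Big\},\qquad g=\mu_u-u^{\mathrm T}\mathbf p .$$
Then $h$ is bounded, $Eh=Eh'$ and $\|h-h'\|\to0$. It follows that $\|h-\mathcal I^{-1}\alpha_u\|_*\to0$.

Let $P_\theta$ have covariate density $1+\theta g/\sqrt n$ relative to $P_X$, risk $\mu+\theta h/\sqrt n$, and the same propensity score as $P$. For a suitable constant $c_0$ and all large $M$, we have $P_\theta\in\mathcal P_b$ whenever $|\theta|\le c_0b$.

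Let $\psi(\theta)=u^{\mathrm T}\mathbf p(P_\theta)$, and let $F(\theta)$ be the Fisher information for $\theta$ in the whole sample. Uniformly over $|\theta|\le c_0b$,
$$\sqrt n\,\psi'(\theta)=Eg^2+\langle\alpha_u,h\rangle+o(1)=\sigma_u^2+o(1),$$
$$F(\theta)=E\Big[\frac{g^2}{1+\theta g/\sqrt n}\Big]+\langle h,\mathcal I_\theta h\rangle_{P_\theta}=\sigma_u^2+o(1).$$
The last equality uses Lemmas 2(iii) and 3(ii).

We apply the van Trees inequality (Gill and Levit, 1995). For a smooth one-parameter model and a smooth prior density $\lambda$ that vanishes at the ends of its interval, it states that
$$\int E_\theta\{\widehat\psi-\psi(\theta)\}^2\lambda(\theta)\,d\theta\ge\frac{(\int\psi'\lambda)^2}{\int F\lambda+\int(\lambda')^2/\lambda}.$$
The squared-cosine prior on $[-c_0b,c_0b]$ has $\int(\lambda')^2/\lambda=C/b^2$. So the maximum of $nE_\theta\{\widehat\psi-\psi(\theta)\}^2$ is at least $\sigma_u^2-C/b^2+o(1)$, uniformly over estimators.

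Over $\mathcal P_b$, the target ranges within an interval of length $Cb/\sqrt n$. Projecting $\widehat\psi$ onto this interval does not increase its loss, and makes the truncation at $b^3$ inactive for large $b$. This proves the lower bound.

Any sequence $P'\in\mathcal P_b$ eventually satisfies (A3) with $\nu/2$ in place of $\nu$. By Lemma 3(ii), $\sigma_u^2(P')-\sigma_u^2(P)\to0$. The loss is bounded and continuous, so Theorem 1(ii) gives attainment.

(iii) Let $\mathcal I_0h=dh+N\chi Eh$. Direct substitution verifies that
$$\mathcal I_0^{-1}\alpha=\frac1d\Big\{\alpha-\frac{N\chi E[\alpha/d]}{1+N\chi E[1/d]}\Big\}.\tag{9}$$
By Lemma 2, the quadratic forms of $\mathcal I$ and $\mathcal I_0$ agree up to a uniform factor $1+o(1)$. The same then holds for their inverses, which gives (2). $\square$

**Proof of Theorem 3.** Let $\mathcal W=\prod_j\pi_{A_j}(X_j)^{-1}$ and $\mathbf s=\nabla_{\mathbf p}\log L(Z;p_{A_1},\dots,p_{A_N})$. By the proofs of Theorem 1 and Lemma 4 of Maung and Zheng (2026), their estimator has the pool-level influence function
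$$(2^N\mathbf F)^{-1}\mathcal W\mathbf s .$$
Here $\mathbf F$ is the Fisher information of one pool in a trial with fair-coin treatments and risks $p_0,p_1$.

In that trial $Nq^{2N}$ is bounded, so Lemma 2(iii) gives $\|\mathbf F\|\le CN$. Thus $\boldsymbol\beta=\mathbf F^{-1}(-1,1)^{\mathrm T}$ has Euclidean norm $|\boldsymbol\beta|\ge c/N$. With or without an added function of $\mathbf V$, the law of total variance gives
$$v_N\ge N4^{-N}E\big[\mathcal W^2\operatorname{Var}(\boldsymbol\beta^{\mathrm T}\mathbf s\mid\mathbf V)\big].$$

Since $p_a>0$, we have $w_*=\max_{y,a}w(y;p_a)<1$. By (4), on the event $\{T=1\}$ the variable $\boldsymbol\beta^{\mathrm T}\mathbf s$ equals
$$\xi(\mathbf R,\mathbf V)=\sum_j\beta_{A_j}e(R_j;p_{A_j})+O(|\boldsymbol\beta|Nw_*^{N-1}),$$
where the remainder is uniform in $(\mathbf R,\mathbf V)$. Given $\mathbf V$, the summands are independent with variances at least $c\beta_{A_j}^2$. Also $P(T=1\mid\mathbf R,\mathbf V)\ge1-S_p$. Therefore
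$$\operatorname{Var}(\boldsymbol\beta^{\mathrm T}\mathbf s\mid\mathbf V)\ge(1-S_p)\operatorname{Var}(\xi\mid\mathbf V)\ge c\sum_j\beta_{A_j}^2-o(|\boldsymbol\beta|^2).$$
By independence, $E\mathcal W^2=(4\kappa)^N$ and
$$E[\mathcal W^2\beta_{A_j}^2]=(4\kappa)^{N-1}\sum_a\beta_a^2E[1/\pi_a(X)]\ge(4\kappa)^{N-1}|\boldsymbol\beta|^2 .$$
For large $N$ it follows that $v_N\ge cN^2|\boldsymbol\beta|^2\kappa^N\ge c\kappa^N$. Theorem 1(iii) completes the proof. $\square$

### C.2 Lemmas

All lemmas assume (A1) and (A3).

**Lemma 1.** *There are events $\mathcal E$ with $P(\mathcal E)\to1$ such that, for every nonrandom $g\in L_2(P_V)$,*
$$E\big[1_{\mathcal E}\{\mathbb E_n[g(Y^\circ-\mu)]\}^2\big]\le C\|g\|^2/n .$$

*Proof.* For one pool, let
$$\Gamma=\frac1{NS_eJ}\sum_jg_j(R_j-1+S_p),\qquad \xi=T\Big\{\Gamma-\frac{\langle g,\mu\rangle}\omega\Big\}.$$
By (1), $E[\Gamma\mid T=1]=\langle g,\mu\rangle/\omega$. Hence $E\xi=0$ and
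$$E\xi^2=\min_xE[T(\Gamma-x)^2]\le\operatorname{Var}\Gamma\le C\|g\|^2/N,$$
because $\Gamma$ is an i.i.d. average. So the average $\xi_M$ of $\xi$ over the pools satisfies $E\xi_M^2\le C\|g\|^2/n$.

We have $\mathbb E_n[gY^\dagger]=\xi_M+\langle g,\mu\rangle\mathbb E_nT/\omega$. Taking $g=1$ and using $\omega\ge1-S_p$ gives
$$E(\widetilde\rho-\rho)^2\le C(1+N\rho^2)/n=o(\rho^2).$$
Therefore $\mathcal E=\{\widetilde\rho\ge\rho/2,\ \mathbb E_nT\ge(1-S_p)/2\}$ has probability tending to one.

Let $\widetilde\omega=S_e-J(1-\widetilde\rho)^N$. Then
$$\mathbb E_n[gY^\circ]-\langle g,\mu\rangle=\frac{\widetilde\omega}{\mathbb E_nT}\,\xi_M+\langle g,\mu\rangle\frac{\widetilde\omega-\omega}{\omega}.$$
On $\mathcal E$, the first term is at most $C|\xi_M|$ in absolute value, and
$$|\widetilde\omega-\omega|\le N(1-\rho/2)^{N-1}|\widetilde\rho-\rho|.$$
Also $|\langle g,\mu\rangle|\le\rho\|g\|/\nu$. The second term thus has second moment on $\mathcal E$ at most
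$$C(N\rho)^2(1+N\rho)e^{-N\rho}\|g\|^2/n\le C\|g\|^2/n.$$
Finally, $\mathbb E_n[g\mu]$ has mean $\langle g,\mu\rangle$ and variance at most $\|g\|^2/n$. $\square$

For the next lemma, let $H=\sum_jh_j$ and
$$S_0h=T\,\frac{S_eU+Jq^NH}{\omega}-(1-T)\frac{Jq^NH}{1-\omega}.$$
Recall that $\mathcal I_0h=dh+N\chi Eh$.

**Lemma 2.** *The following hold uniformly over laws with $\mu\le\rho/\nu$ and over $h\in L_2(P_V)$.*

*(i) For each $N$, $\mathcal I$ is bounded and invertible, and $\|\mathcal I^{-1}\alpha\|_\infty\le C_N\|\alpha\|_\infty$.*

*(ii) As $N\to\infty$,*
$$N^{-1}E(Sh-S_0h)^2+|\langle h,(\mathcal I-\mathcal I_0)h\rangle|=o(\|h\|_*^2).$$

*(iii) For all $N$, $c\|h\|_*^2\le\langle h,\mathcal Ih\rangle\le C\|h\|_*^2$.*

*Proof.* (i) Since $|s_j|\le C$, we have $\langle h,\mathcal Ih\rangle\le CN\|h\|^2$. By (1), the mean of $Y_j^\dagger$ under risks $t_1,\dots,t_N$ is $t_j$. Differentiating this polynomial identity gives $E[Y_j^\dagger s_l\mid\mathbf V]=1\{j=l\}$. Hence
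$$N\|h\|^2=E\Big[Sh\sum_jh_jY_j^\dagger\Big]\le CN\|h\|\,\{N\langle h,\mathcal Ih\rangle\}^{1/2}.$$
So $\langle h,\mathcal Ih\rangle\ge c\|h\|^2/N$, and $\mathcal I$ is invertible.

The same identity gives $E[s_1^2\mid V_1]\ge c$. For $h=\mathcal I^{-1}\alpha$, we have
$$\alpha(v)=E[s_1^2\mid V_1=v]\,h(v)+O(N\|h\|)$$
uniformly in $v$. This gives the supremum bound.

(ii) Note that $E[U^2+q^{2N}H^2]\le CN\|h\|_*^2$. We claim that, for $\Pi\in\{W,Q\}$,
$$E[(\Pi-q^N)^2(U^2+q^{2N}H^2)]+E(B_\Pi-q^NH)^2=o(N\|h\|_*^2).\tag{10}$$

First suppose $\rho>N^{-2/3}$. We have $(\Pi-q^N)^2\le\Pi_{-j}+q^N$. The variable $\Pi_{-j}$ is independent of subject $j$ and has mean $q^{N-1}$. Applying the Cauchy–Schwarz inequality to each sum over $j$ bounds the left side of (10) by $CN^2q^{N-1}\|h\|^2$. This suffices, because $Nq^{N-1}\to0$.

Now suppose $\rho\le N^{-2/3}$, so that $N\rho^2\to0$. Write $\Pi/q^N=\prod_jz_j$. Then $Ez_j=1$ and $|z_j-1|\le C\rho$. Let $\xi_j=\xi(V_j,R_j)$ be square integrable. For $l=0,1,2$, independence gives
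$$E\Big[\Big(\sum_j\xi_j\Big)^2\prod_jz_j^l\Big]=NE[\xi^2z^l](Ez^l)^{N-1}+N(N-1)(E[\xi z^l])^2(Ez^l)^{N-2}.$$
Here $Ez^l=1+O(\rho^2)$ and $E[\xi z^l]=E\xi+O\{\rho(E\xi^2)^{1/2}\}$. The display therefore equals $\{1+O(\sqrt N\rho)\}E(\sum_j\xi_j)^2$. Combining the three values of $l$ yields
$$E\Big[(\Pi-q^N)^2\Big(\sum_j\xi_j\Big)^2\Big]=o(1)\,q^{2N}E\Big(\sum_j\xi_j\Big)^2.\tag{11}$$
Applying (11) to $U$ and $H$ handles the first term of (10).

For the second term, put $\xi=h/(1-\mu)$. Then $B_\Pi=\Pi\sum_j\xi_j$, so
$$B_\Pi-q^NH=(\Pi-q^N)\sum_j\xi_j+q^N\sum_j(\xi_j-h_j).$$
We have $E\{\sum_j(\xi_j-h_j)\}^2\le CN^2\rho^2\|h\|^2=o(N\|h\|^2)$. Together with (11), this proves (10).

The denominators in (4) are bounded below. Hence
$$|Sh-S_0h|\le C\sum_{\Pi\in\{W,Q\}}\big\{|B_\Pi-q^NH|+|\Pi-q^N|(|U|+q^N|H|)\big\},$$
and (10) gives the first part of (ii).

Next, $E[T\mid\mathbf R,\mathbf V]=\omega-J(W-q^N)$. By (10) and the Cauchy–Schwarz inequality,
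$$E(S_0h)^2=\frac{E(S_eU+Jq^NH)^2}{\omega}+\frac{J^2q^{2N}EH^2}{1-\omega}+o(N\|h\|_*^2).$$
The moments are
$$E[UH]=0,\qquad EU^2=NE\Big[\frac{J^2h^2}{m(1-m)}\Big],\qquad EH^2=N\|h\|^2+N(N-1)(Eh)^2.$$
Thus $E(S_0h)^2=N\langle h,\mathcal I_0h\rangle+o(N\|h\|_*^2)$. Since $E(Sh)^2=N\langle h,\mathcal Ih\rangle$, the second part follows from the first.

(iii) We have $c\le d\le C$ and $cq^{2N}\le\chi\le Cq^{2N}$. So (ii) proves the assertion for all $N$ beyond a fixed threshold. The bounds in the proof of (i) cover the finitely many remaining $N$. $\square$

**Lemma 3.** *Let $\|\alpha\|_\infty\le C$.*

*(i) There are functions $h'$ with $\|h'\|_\infty+\|h'\|_*\le C$ and $\|h'-\mathcal I^{-1}\alpha\|_*\to0$. The variables $(S\mathcal I^{-1}\alpha)^2/N$ are uniformly integrable.*

*(ii) Let $\check P$ be another sequence of laws satisfying (A3), with*
$$\|d\check P_V/dP_V-1\|_\infty+|\check\rho-\rho|=O(n^{-1/2}),\qquad\|\check\mu-\mu\|\to0 .$$
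*Then, whenever $\|h\|_\infty+\|h\|_*\le C$,*
$$\langle h,\check{\mathcal I}h\rangle_{\check P}-\langle h,\mathcal Ih\rangle\to0,\qquad\langle\alpha,\check{\mathcal I}^{-1}\alpha\rangle_{\check P}-\langle\alpha,\mathcal I^{-1}\alpha\rangle\to0 .$$

*Proof.* (i) For constant $N$, take $h'=\mathcal I^{-1}\alpha$. By Lemma 2(i), both $h'$ and $Sh'$ are bounded.

For $N\to\infty$, take $h'=\mathcal I_0^{-1}\alpha$. It is bounded by (9), and $c\|h'\|_*^2\le\langle h',\alpha\rangle\le C$. Let $g=\mathcal I^{-1}\alpha-h'$. By Lemma 2 and polarization,
$$c\|g\|_*^2\le\langle g,\mathcal Ig\rangle=\langle g,(\mathcal I_0-\mathcal I)h'\rangle=o(\|g\|_*).$$
So $\|g\|_*\to0$, and $(S\mathcal I^{-1}\alpha-S_0h')/\sqrt N\to0$ in $L_2$.

For $h=h'$, both $U$ and $H-EH$ are sums of bounded centered i.i.d. variables, and $q^N|EH|\le\sqrt N\|h'\|_*$. Hence $S_0h'/\sqrt N$ has a bounded fourth moment. Uniform integrability follows.

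(ii) For constant $N$,
$$N\langle h,\mathcal Ih\rangle=\sum_{j,l}E[h_jh_lI_{jl}(\mu_1,\dots,\mu_N)],\qquad I_{jl}=\sum_z\frac{\partial_jL\,\partial_lL}{L}.$$
Each $I_{jl}$ is Lipschitz on $[0,1]^N$, which gives the first limit.

For $N\to\infty$, Lemma 2(ii) reduces the first limit to a comparison of $E[dh^2]+N\chi(Eh)^2$ under the two laws. We have
$$\sqrt N\check q^N=\{1+o(1)\}\sqrt Nq^N+o(1).$$
Indeed, if $N\rho\ge\log^2N$, both sides tend to zero because $\check\rho/\rho\to1$. Otherwise $\rho\to0$, and $N/\sqrt n\to0$ by (A3), so $\check q^N/q^N\to1$.

It follows that $\check\omega-\omega\to0$ and $\|\check d-d\|\to0$. Also $\sqrt N|\check Eh-Eh|=O(M^{-1/2})$ and $\sqrt Nq^N|Eh|\le C$. These facts prove the first limit.

For the second limit, use
$$\langle\alpha,\mathcal I^{-1}\alpha\rangle=\sup_h\{2\langle\alpha,h\rangle-\langle h,\mathcal Ih\rangle\}.$$
The function $h'$ from (i) attains this supremum up to $o(1)$. Inserting it in the same formula for $\check P$ gives
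$$\langle\alpha,\check{\mathcal I}^{-1}\alpha\rangle_{\check P}\ge\langle\alpha,\mathcal I^{-1}\alpha\rangle+o(1).$$
Exchanging the two laws gives the reverse inequality. $\square$

The last two lemmas concern the stratified likelihood. Let $r=n^{-1/2+\gamma/2}$, so that $r=o(\rho)$, and let
$$\mathcal B=\{t\in\mathbb R^K:\|t-\bar\mu\|_\infty\le r\}.$$

**Lemma 4.** *There are a constant $c_1>0$ and random scalars $\zeta\to_p1$ with the following property. With probability tending to one, $\ell$ is smooth on $\mathcal B$, and for all $t\in\mathcal B$ and all step functions $h$,*
$$\big|\nabla^2\ell(t)[h,h]+\zeta\langle h,\bar{\mathcal I}h\rangle\big|\le n^{-c_1}\|h\|_*^2 .$$

*Proof.* By (3), the log-likelihood of a pool is
$$T\sum_j\log f(R_j;t(V_j))+\Phi,\qquad \Phi=T\log(S_e-JW)+(1-T)\log(1-S_e+JQ).\tag{12}$$
By Appendix B and the information identity, $E\nabla^2\ell(\bar\mu)[h,h]=-\langle h,\bar{\mathcal I}h\rangle$.

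We distinguish three cases, which together cover all possibilities. In the first two, it suffices to bound each matrix entry of the error by a negative power of $n$. This is because $K$ and the inverse stratum probabilities are bounded by powers of $\log n$.

*Case 1: $N\le n^{1/5}$.* On $\mathcal B$, each factor of $W$ and $Q$ is within $Cr$ of its value at $\bar\mu$. Since $Nr\to0$, all partial products are bounded and the arguments of the logarithms stay bounded below. So the partial derivatives of (12) of order $l\le3$ are $O(N^l)$.

Each entry of $\nabla^2\ell(\bar\mu)$ therefore has standard deviation $O(N/\sqrt M)=O(n^{-1/5})$. Each entry of $\nabla^2\ell$ varies over $\mathcal B$ by $O(N^2r)=O(n^{-1/20})$. The claim follows with $\zeta=1$.

*Case 2: $N\rho\ge\log^2n$.* The supremum over $\mathcal B$ of the absolute value of one factor of $W$ or $Q$ has mean at most $q+Cr\le1-\rho/2$. Hence the suprema of $|W|$, $|Q|$ and their first two partial derivatives have means at most $CN^2(1-\rho/2)^{N-2}$. This is smaller than every negative power of $n$.

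By Markov's inequality and a union bound over the pools, $\Phi$ contributes $\widetilde O(n^{-1})$ to each entry of $\nabla^2\ell$ on $\mathcal B$. It contributes $O(n^{-1})$ to $E\nabla^2\ell(\bar\mu)$, since the denominators at $\bar\mu$ are always bounded below.

The rest of $-\nabla^2\ell(t)$ is diagonal, with entries
$$\mathbb E_n[T1\{k(V)=k\}e(R;t_k)^2].$$
These vary by $O(r)$ over $\mathcal B$. We can couple $T$ with a Bernoulli$(S_e)$ variable that is independent of $(\mathbf R,\mathbf V)$ and equals $T$ whenever $Y^*=1$. The two agree in every pool, except on an event of probability at most $Mq^N$.

Let $\iota_k=E[1\{k(V)=k\}e(R;\bar\mu)^2]$. By the coupling, the $k$th entry at $\bar\mu$ equals $\iota_k\mathbb E_nT+\widetilde O(n^{-1/2})$, and its mean is $\iota_kS_e+O(q^N)$. The claim follows with $\zeta=\mathbb E_nT/S_e$.

*Case 3: $N>n^{1/5}$ and $N\rho<\log^2n$.* By (A3), $N=\widetilde O(n^{1/2-\gamma})$. Thus $Nr=\widetilde O(n^{-\gamma/2})$, and $M\ge N$ eventually. Also $N\rho^2\to0$, and $\|t\|_\infty\le C\rho$ on $\mathcal B$.

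Let $x(t)=\log W$ if $T=1$, and $x(t)=\log Q$ if $T=0$. Then $\Phi=\phi_T(x)$, where
$$\phi_1(x)=\log(S_e-Je^x),\qquad\phi_0(x)=\log(1-S_e+Je^x).$$

In each pool, count the members with each value of $(k(V),R)$. By Hoeffding's inequality, all these counts are within $\sqrt N\log n$ of their means, except on an event whose probability is smaller than every negative power of $n$. For scalar $|t|\le C\rho$,
$$\partial_t\log w(y;t)=-\frac{f(y;1)}{f(y;0)}+O(\rho),\qquad \partial_t\log(1-t)=-1+O(\rho).$$
The mean of $f(R;1)/f(R;0)$ within each stratum is $1+O(\rho)$. Consequently, uniformly over the pools and over $\|t\|_\infty\le C\rho$,
$$\nabla x(t)[h]=-N\,Eh+\widetilde O(\sqrt N\|h\|),\qquad \nabla^2x(t),\ \nabla^3x(t)=\widetilde O(N).\tag{13}$$
Integrating from $x(0)=0$ gives $x(t)=-N\,Et+\widetilde O(N^{-1/2})$. In particular, $e^{x(t)}=q^N\{1+o(1)\}$ on $\mathcal B$.

At these arguments, the first three derivatives of $\phi_T$ are $O(q^N)$. Expanding in $e^x$ gives
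$$\phi_T'''(x)=\frac{J(S_e-T)}{S_e(1-S_e)}\,e^x+O(q^{2N}).$$
Since $S_e-\mathbb E_nT=Jq^N+\widetilde O(M^{-1/2})$ and $M\ge N$, the leading terms largely cancel when averaged over the pools:
$$\mathbb E_n[\phi_T'''(x)]=\widetilde O(q^{2N}+q^NN^{-1/2}).\tag{14}$$

For step functions $h$ and $g$, the chain rule gives
$$\begin{aligned}\nabla^3\Phi[h,h,g]={}&\phi_T'''\,(\nabla x[h])^2\nabla x[g]+\phi_T'\,\nabla^3x[h,h,g]\\&+\phi_T''\,\{2\nabla^2x[h,g]\nabla x[h]+\nabla^2x[h,h]\nabla x[g]\}.\end{aligned}$$
By (13), this equals
$$-N^3(Eh)^2(Eg)\,\phi_T'''+\widetilde O\big(q^N\|g\|\{N^{5/2}|Eh|\,\|h\|+N^2\|h\|^2\}\big).$$
We average over the pools, divide by $N$, and apply (14). The first term of (12) adds only $\widetilde O(\|h\|^2\|g\|)$. Using $|Eh|\le\|h\|$, we obtain
$$\begin{aligned}\nabla^3\ell(t)[h,h,g]&=\widetilde O\big(N\|g\|\{Nq^{2N}(Eh)^2+\sqrt Nq^N|Eh|\,\|h\|+\|h\|^2\}\big)\\&=\widetilde O(N\|g\|\,\|h\|_*^2).\end{aligned}$$
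So $\nabla^2\ell(t)[h,h]$ varies over $\mathcal B$ by $\widetilde O(Nr)\|h\|_*^2=\widetilde O(n^{-\gamma/2})\|h\|_*^2$.

It remains to control the Hessian at $\bar\mu$. Let $g$ and $h$ belong to a $\|\cdot\|_*$-orthonormal basis of the step functions. On the Hoeffding event, (13) gives
$$N^{-1}\nabla^2\Phi[g,h]=\widetilde O\big(q^N(\sqrt N|Eg|+\|g\|)(\sqrt N|Eh|+\|h\|)\big)=\widetilde O(\sqrt N).$$
Off that event, this quantity is bounded by a power of $n$, and so contributes negligibly to its second moment.

Hence the standard deviation of $\nabla^2\ell(\bar\mu)[g,h]$ is at most $\sqrt{N/M}$ times a power of $\log n$, which is $\widetilde O(n^{-\gamma})$. Chebyshev's inequality over the $K^2$ pairs $(g,h)$ proves the claim with $\zeta=1$. $\square$

**Lemma 5.** *Both $\|\widetilde t-\bar\mu\|_\infty$ and $\|\widehat t-\bar\mu\|_\infty$ are $\widetilde O(n^{-1/2})$. For nonrandom step functions $\beta$ with $\|\beta\|\le C$,*
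$$\langle\beta,\widehat t-\bar\mu\rangle=\frac1n\sum_i(\bar S\bar{\mathcal I}^{-1}\beta)(D_i)+o_p(n^{-1/2}).$$

*Proof.* Let $1_k=1\{k(V)=k\}$. The error of $\widetilde t$ in stratum $k$ is
$$\frac{\mathbb E_n[1_k(Y^\circ-\mu)]+\mathbb E_n[1_k(\mu-\bar\mu)]}{\mathbb E_n1_k}.$$
Lemma 1, Chebyshev's inequality and a union bound over $k$ show that this is $\widetilde O(n^{-1/2})$.

Define the step function $\delta$ by requiring $\langle\delta,\bar{\mathcal I}h\rangle=\nabla\ell(\bar\mu)[h]$ for all step functions $h$. By (5), $E\langle\delta,\bar{\mathcal I}\delta\rangle=K/n$. So $\|\delta\|_*=\widetilde O(n^{-1/2})$ by Lemma 2(iii).

By Lemma 4, with probability tending to one, $\ell$ is strictly concave on $\mathcal B$ and
$$\ell(t)-\ell(\bar\mu)\le C\|\delta\|_*\|t-\bar\mu\|_*-c\|t-\bar\mu\|_*^2 .$$
On the boundary of $\mathcal B$, $\|t-\bar\mu\|_*$ is at least $r$ divided by a power of $\log n$, so the right side is negative there. Hence $\ell$ has exactly one stationary point $t'$ in $\mathcal B$.

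Expand the equation $\nabla\ell(t')=0$ about $\bar\mu$ with integral remainder. Lemma 4, polarization and Lemma 2(iii) give
$$\|\zeta(t'-\bar\mu)-\delta\|_*\le Cn^{-c_1}\|t'-\bar\mu\|_* .$$
Thus $\|t'-\bar\mu\|_*=\widetilde O(n^{-1/2})$, and the right side is $o_p(n^{-1/2})$.

Every other stationary point lies outside $\mathcal B$. It is therefore farther from $\widetilde t$ than $t'$ is, so $\widehat t=t'$ with probability tending to one.

Finally,
$$\langle\beta,\delta\rangle=\nabla\ell(\bar\mu)[\bar{\mathcal I}^{-1}\beta]=\frac1n\sum_i(\bar S\bar{\mathcal I}^{-1}\beta)(D_i).$$
This is $O_p(n^{-1/2})$ by (5) and Lemma 2(iii). Since $\zeta\to_p1$, the expansion follows. $\square$
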